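\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\pol}{\mathrm{pol}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ini}{in}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Continuous Liftings of Willems' Lemma Need Superexponential Data for Input/Output Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

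\begin{document}
\maketitle

\begin{abstract}
Nonlinear versions of Willems' fundamental lemma describe the trajectories of a plant as the signals whose image under a fixed feature map, or lifting, is a linear combination of lifted data. For bilinear systems with measured state, polynomially many data suffice. This paper determines the cost when only a scalar output is measured. We consider discrete-time systems with $n$ states and a fixed number $m$ of inputs, noise-free data, and representations that are exact whenever the observability matrix along the input has maximal rank. We give a polynomial lifting that represents every such system over horizons $n\le T=O(n)$ with $n^{(1+o(1))mn}$ data windows, and we prove that this exponent is optimal. For any $T\ge n$, every continuous lifting that works for the whole class, even an infinite-dimensional one, needs $n^{(1-o(1))mn}$ windows on every plant, linear plants included. For $T=n$, every analytic lifting needs as many on almost every plant, even to represent arbitrarily small trajectories. In contrast, $O(mn^2)$ windows identify the behavior of the plant.
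\end{abstract}

\section{Introduction}

Much of direct data-driven control rests on the fact that the trajectories of a linear system are the linear combinations of a few recorded ones~\cite{Willems}. The usual way to carry this over to nonlinear systems is to lift the signals through known nonlinear functions and take linear combinations afterwards. Each new class of systems then calls for a good lifting. One may hope that a clever enough choice always keeps the amount of data close to what identification requires. This paper shows that the hope already fails for bilinear systems whose state is not measured, and finds the size of the gap.

\emph{Literature Review.} Fundamental lemmas are available for Hammerstein and Wiener~\cite{Berberich}, second-order Volterra~\cite{Rueda}, feedback linearizable~\cite{Alsalti}, and parameter-varying~\cite{Verhoek} systems, and in reproducing kernel Hilbert spaces~\cite{Molodchyk,Hou}. Our starting point is the work of Yuan and Cort\'es~\cite{Yuan}. They represent the input/state trajectories of length $T$ of a bilinear system with $n+(m+mn)T$ data columns, and use this for optimal control. Markovsky~\cite{Markovsky} treats input/output difference equations with bilinear terms. Eliminating the state of a bilinear system, however, generally produces equations of much higher degree. Koopman-based output feedback from input/output data is studied in~\cite{Strasser}.

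Exponential growth is familiar from the regressors of particular bilinear identification methods~\cite{Favoreel,Sattar}, and kernels have been used to avoid forming them~\cite{Verdult}. The comparisons of direct and indirect control in~\cite{Krishnan,Dorfler} analyze specific predictors. We know of no earlier lower bound on the data needed by a bilinear fundamental lemma that holds regardless of the lifting.

Several of our tools are borrowed. Input/output equations that are affine in the output, and dimension counts for identification, are due to Sontag~\cite{Sontag79,Sontag02}. Limits of fixed feature maps are a theme of learning theory~\cite{BenDavid}, and our linear independence argument is the elementary one that relates rank to the eluder dimension~\cite{Li}. Extremal monomials are used to bound the complexity of all multiples of a polynomial in~\cite{Forbes}.

\emph{Statement of Contributions.} We consider single-output bilinear systems, noise-free data, and liftings chosen before the plant is known. Representations must be exact for all regular inputs, namely those along which the observability matrix has maximal rank. Asymptotic statements are for fixed $m$. We first give a fundamental lemma for the whole class, which uses $n^{(1+o(1))mn}$ data windows when $n\le T=O(n)$. Our main results are two matching lower bounds. The first covers every horizon $T\ge n$, every continuous lifting valid for the class, and every plant. The second covers $T=n$, every analytic lifting, and almost every plant, and it asks for validity only on that plant and near the origin. Since $(m+1)n(n+1)+1$ windows suffice for identification, exact lifted representations are superexponentially less efficient than the indirect approach. Both bounds come from one construction. It is a time-invariant system of order $n$ that loses observability when any of about $mn$ input samples is a root of its own, freely chosen, polynomial of degree $n^{1-o(1)}$.

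\section{Problem Formulation}

Consider\footnote{We write $[k]=\{1,\dots,k\}$, $e_a$ for the $a$th coordinate vector, $\mathbf 1$ for the all-ones vector, and $\overline{X}$ for the closure of $X$. The corank of a square matrix is the dimension of its kernel. ``Almost every'' refers to Lebesgue measure. We use these facts on semialgebraic sets~\cite[Ch.~2]{BCR}: sets defined by first-order formulas over $\R$ are semialgebraic; projections do not increase dimension; a set with fibers of dimension at most $j$ over a base of dimension $i$ has dimension at most $i+j$; and a set with empty interior has positive codimension and measure zero.} the bilinear system
\begin{equation}\label{eq:sys}
x(t+1)=M(u(t))x(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R$, and $M(u)=A+\sum_{a=1}^m u_aN_a$. The tuples $\Sigma=(A,B,N_1,\dots,N_m,C)$ form a vector space $\Sn$ of dimension $n_p=(m+1)n(n+1)$.

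Fix a horizon $T\ge n$. A \emph{window} is a pair $w=(u,y)$ in $\W=\R^{mT}\times\R^{T+1}$, listing $u(0),\dots,u(T-1)$ and $y(0),\dots,y(T)$. Let
\[
o_t(u)=CM(u(t-1))\cdots M(u(0)),\qquad o_0=C,
\]
and let $\Ob_k(u)$ be the matrix with rows $o_0,\dots,o_{k-1}$. If $g(u)$ is the output from the zero state, the window generated from the initial state $x$ is
\[
\psi_\Sigma(u,x)=\big(u,\ \Ob_{T+1}(u)x+g(u)\big).
\]
The image $\B(\Sigma)$ of this polynomial map is the set of \emph{trajectories}. Put $\nu=\max_u\rank\Ob_n(u)$, and call $u$ \emph{regular} for $\Sigma$ if $\rank\Ob_n(u)=\nu$. Regular inputs form the complement of a proper algebraic set, so the trajectories with regular input are dense in $\B(\Sigma)$.

\begin{lemma}[Regular inputs allow prediction]\label{lem:rank}
For every $u$, $\rank\Ob_{T+1}(u)\le\nu$. Hence a trajectory with regular input is determined by that input and $y(0),\dots,y(n-1)$.
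\end{lemma}
\begin{proof}
Work over the field of rational functions of the input samples. Let $j\le n$ be the first index with $o_j\in\spn\{o_0,\dots,o_{j-1}\}$. Shifting all variables by one time step and multiplying on the right by $M(u(0))$ turns $o_t$ into $o_{t+1}$. Therefore, if $o_t$ is a combination of earlier rows, so is $o_{t+1}$. Both $\Ob_n$ and $\Ob_{T+1}$ thus have rank $j$ over this field, and $j=\nu$.
\end{proof}

\begin{definition}[Data-based representation]\label{def:rep}
A \emph{lifting} is a map $\Phi$ from $\W$ to a real Hilbert space. A finite data set $\D\subset\B(\Sigma)$ \emph{represents} $\Sigma$ if, for every window $w$ with regular input,
\begin{equation}\label{eq:rep}
w\in\B(\Sigma)\iff\Phi(w)\in\spn\Phi(\D).
\end{equation}
We denote by $L(\Phi,\Sigma)$ the least size of such a set, or $\infty$ if there is none. The lifting is \emph{valid} if $L(\Phi,\Sigma)<\infty$ for all $\Sigma\in\Sn$. The set $\D$ represents $\Sigma$ \emph{locally} if \eqref{eq:rep} holds for the windows with regular input in some neighborhood of the origin. For this, $\Phi$ need only be defined on that neighborhood and on $\D$.
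\end{definition}

\begin{remark}[Scope of the definition]
Willems' lemma corresponds to $\Phi(w)=w$. With the state in place of $y$, \cite[Lemma III.4]{Yuan} corresponds to $\Phi=(x,u,x\otimes u)$. The vectors in $\Phi(\D)$ are the columns of the lifted Hankel matrix. They may come from one experiment or many, designed offline or online. Example~\ref{ex:irregular} shows that \eqref{eq:rep} cannot be demanded for all inputs. \hfill$\rhd$
\end{remark}

We address the following problem: do valid liftings exist, and how small can $L(\Phi,\Sigma)$ be made by the choice of $\Phi$?

\section{A Fundamental Lemma for Input/Output Data}

In this section we construct a valid lifting and compare it with identification. By a \emph{random window} we mean $\psi_\Sigma(u,x)$, where $(u,x)$ is drawn from a probability density, independently of all other windows. The state $x$ is not recorded.

\subsection{Parametrization of input/output trajectories}

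Let $\Phi_\pol(u,y)$ list all products $\mu(u)$ and $\mu(u)y(t)$, $0\le t\le T$, where $\mu$ is a monomial of degree at most $\max\{n-j,1\}$ in $u(j)$ for each $j$. The number of entries is
\begin{equation}\label{eq:upper}
L_\pol=(T+2)(m+1)^{T-n}\prod_{j=1}^n\binom{m+j}{m}.
\end{equation}
For $m=1$ and $T=n$, this is $(n+2)!$. The next result is a version of the output-affine equations of~\cite{Sontag79} with explicit degrees.

\begin{lemma}[Equations of the trajectories]\label{lem:eq}
Let $\bar u$ be regular for $\Sigma$. If $(\bar u,\bar y)\notin\B(\Sigma)$, then some linear combination of the entries of $\Phi_\pol$ vanishes on $\B(\Sigma)$ but not at $(\bar u,\bar y)$. In particular, $(\bar u,\bar y)\notin\overline{\B(\Sigma)}$.
\end{lemma}
\begin{proof}
Choose a nonsingular $\nu\times\nu$ submatrix of $\Ob_n(\bar u)$, with row set $I$. Let $\tilde\Ob(u)$ consist of the corresponding columns of $\Ob_{T+1}(u)$. For $t\notin I$, let $f_t(u,y)$ be the minor of $[\,\tilde\Ob(u)\ \ y-g(u)\,]$ on the rows $I\cup\{t\}$. By Lemma~\ref{lem:rank}, $f_t$ vanishes on $\B(\Sigma)$. If all $f_t$ vanished at $(\bar u,\bar y)$, then $\bar y-g(\bar u)$ would lie in the image of $\tilde\Ob(\bar u)$, and $(\bar u,\bar y)$ would be a trajectory.

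Row $s$ of the matrix is affine in $u(j)$ for $s>j$, and independent of $u(j)$ otherwise. At most $\max\{n-j,1\}$ indices in $I\cup\{t\}$ exceed $j$. Since $f_t$ is also affine in $y$, it is a combination of the entries of $\Phi_\pol$.
\end{proof}

\begin{theorem}[Input/output fundamental lemma]\label{thm:upper}
The lifting $\Phi_\pol$ is valid. For every $\Sigma\in\Sn$, a set of $L_\pol$ random windows represents $\Sigma$ with probability one.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:eq}, $\D$ represents $\Sigma$ as soon as $\Phi_\pol(\D)$ and $\Phi_\pol(\B(\Sigma))$ have the same span. As long as they do not, there is $\lambda\perp\Phi_\pol(\D)$ such that $\lambda^\top\Phi_\pol\circ\psi_\Sigma$ is a nonzero polynomial. The next random window then enlarges the span with probability one. This can happen at most $L_\pol$ times.
\end{proof}

\begin{remark}[Use in optimal control]
Regularity depends only on $u(0),\dots,u(n-2)$. Suppose the first $n$ samples are a measured past trajectory with regular input, and let $H$ have the columns $\Phi_\pol(\D)$. The constraint $\Phi_\pol(u,y)=H\alpha$ then describes exactly the possible futures, with no restriction on future inputs. It can replace the dynamics in any optimal control problem posed in terms of $u$ and $y$. \hfill$\rhd$
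\end{remark}

\subsection{Data needed for identification}

Far fewer windows carry the same information. The proof follows the dimension count in~\cite{Sontag02}.

\begin{proposition}[Quadratically many windows identify the behavior]\label{prop:id}
Let $\D$ consist of $n_p+1$ random windows of $\Sigma\in\Sn$. With probability one, the following holds for every $\Sigma'$ that minimizes $\nu$ among the systems in $\Sn$ with $\D\subset\B(\Sigma')$. A window whose input is regular for $\Sigma$ belongs to $\B(\Sigma)$ if and only if it belongs to $\overline{\B(\Sigma')}$.
\end{proposition}
\begin{proof}
Call $\Sigma'$ \emph{false} if $\psi_\Sigma^{-1}(\B(\Sigma'))\subset\R^{mT+n}$ has empty interior. Consider the tuples made of a false $\Sigma'$ and $n_p+1$ points of this preimage. They form a semialgebraic set of dimension at most
\[
n_p+(n_p+1)(mT+n-1)<(n_p+1)(mT+n).
\]
Projecting out $\Sigma'$ shows that, almost surely, no false system explains $\D$.

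If $\Sigma'$ is not false, every polynomial vanishing on $\B(\Sigma')$ vanishes on $\B(\Sigma)$. Take an input that is regular for both systems. By Lemma~\ref{lem:eq} applied to $\Sigma'$, the affine space of outputs of $\Sigma$ is contained in that of $\Sigma'$. Their dimensions are the respective values of $\nu$, so they are equal by minimality. Such inputs are dense, and hence $\overline{\B(\Sigma')}=\overline{\B(\Sigma)}$. Lemma~\ref{lem:eq} applied to $\Sigma$ concludes the proof.
\end{proof}

\section{Lower Bounds on the Amount of Data}

Here we show that the size of \eqref{eq:upper} is unavoidable. For positive integers $h,q,d,S$, put
\[
\kappa=mh,\quad k=(h+2)qd,\quad n_c=(h+2)\kappa(q+dS),
\]
and define
\begin{equation}\label{eq:Lambda}
\Lambda(n,m)=\max\{S^{\kappa qd}: k+n_c<n\}.
\end{equation}
If no choice is feasible, we set $\Lambda=1$, and the results below are immediate. From now on, $h,q,d,S$ attain the maximum. Corollary~\ref{cor:sharp} shows that $\Lambda\ge n^{(1-o(1))mn}$.

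\subsection{A family of test systems}

Let $\J=[q]\times[d]\times[h]\times[m]$, so that $\Lambda=S^{|\J|}$. For $v\in\R_{>0}^{\J}$, write $v_{ijl}\in\R^m$ for the vector with entries $v_{(i,j,l,a)}$. The \emph{test input} $u^v$ vanishes outside the \emph{active interval} $\kappa\le t<\kappa+k$. On that interval it runs through the blocks
\begin{equation}\label{eq:block}
-ie_1,\ v_{ij1},\ \dots,\ v_{ijh},\ -(q+j)e_1,
\end{equation}
for $(i,j)\in[q]\times[d]$ in lexicographic order. The first and last samples of a block are labels that tell the system which block it is reading. Note that $u_1^v(t)\ne0$ throughout the active interval.

Given real univariate polynomials $p_\iota$, $\iota\in\J$, of degree less than $S$, we write $p(v)=\prod_{\iota}p_\iota(v_\iota)$. Our goal is a system that is observable along $u^v$ when $p(v)\ne0$, and whose trajectories approach \emph{every} window with input $u^v$ when $p(v)=0$. We need three lemmas.

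\begin{lemma}[Unobservable states free the output]\label{lem:blow}
Let $\Psi(u,x)=\Ob_{T+1}(u)x$. If $\Psi(u,x)=0$ and the differential of $\Psi$ at $(u,x)$ is surjective, then $\{u\}\times\R^{T+1}\subset\overline{\B(\Sigma)}$.
\end{lemma}
\begin{proof}
Given $y$, choose $(u',x')$ that the differential maps to $y-g(u)$. The input $u+\varepsilon u'$ and the initial state $x/\varepsilon+x'$ produce the output
\[
\varepsilon^{-1}\Psi(u+\varepsilon u',x+\varepsilon x')+g(u+\varepsilon u'),
\]
which tends to $y$ as $\varepsilon\to0$.
\end{proof}

\begin{lemma}[Generic outputs resolve a subspace]\label{lem:krylov}
Let the real square matrix $P_0$ have distinct eigenvalues, and let $K$ be a subspace of dimension $j\ge1$. For almost every row $c$, the map $z\mapsto(cz,cP_0z,\dots,cP_0^{j-1}z)$ is a bijection from $K$ to $\R^j$.
\end{lemma}
\begin{proof}
In a complex eigenbasis, the map has the matrix $V\operatorname{diag}(\tilde c)Y$. Here $V$ is a Vandermonde matrix with $j$ rows, the columns of $Y$ form a basis of $K$, and $\tilde c$ holds the coordinates of $c$. If $\tilde c$ is the indicator of $j$ independent rows of $Y$, the determinant is nonzero. It is therefore a nonzero polynomial in $c$.
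\end{proof}

When the conclusion of Lemma~\ref{lem:krylov} holds, we say that $c$ \emph{resolves} $K$. The next lemma is the core of the construction.

\begin{lemma}[A matrix product that tests all the polynomials]\label{lem:core}
For any polynomials $p_\iota$ of degree less than $S$, there is an affine map $P:\R^m\to\R^{n_c\times n_c}$ such that, with
\[
\Pi(v)=P(u^v(\kappa+k-1))\cdots P(u^v(\kappa)),\quad v\in\R^\J_{>0},
\]
\begin{enumerate}
\item $P(0)$ has distinct nonzero eigenvalues;
\item the outer factors $P(-e_1)$ and $P(-(q+d)e_1)$ of $\Pi(v)$ have corank $\kappa$;
\item $\Pi(v)$ has corank $\kappa$ if $p(v)\ne0$, and larger corank otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{One cell.} Let $E$ be the space with basis $\xi_i$, $i\in[q]$, and $\zeta_{j,s}$, $j\in[d]$, $0\le s<S$. For a scalar $\tau$, define
\begin{align*}
X\xi_i&=\xi_i-\textstyle\sum_j\zeta_{j,0},\\
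D_1(\tau)\xi_i&=(1+\tau/i)\,\xi_i,\\
D_2(\tau)\zeta_{j,0}&=(1+\tau/(q+j))\,\zeta_{j,0},
\end{align*}
where each map fixes the remaining basis vectors. For $(l,a)\in[h]\times[m]$, let $U_{la}(\tau)=I-\tau Z-F_{la}$. The maps $Z$ and $F_{la}$ annihilate all $\xi_i$, and
\[
Z\zeta_{j,s}=\zeta_{j,s+1},\qquad F_{la}\zeta_{j,s}=\sum_i p^{[s]}_{(i,j,l,a)}\xi_i .
\]
Here $\zeta_{j,S}=0$, and $p_\iota^{[s]}$ is the coefficient of $\tau^s$ in $p_\iota$. Since $\tau Z+F_{la}$ is nilpotent, $U_{la}(\tau)$ is always invertible. Direct substitution gives
\begin{equation}\label{eq:inverse}
U_{la}(\tau)^{-1}\zeta_{j,0}=\sum_{s}\tau^s\zeta_{j,s}+\sum_ip_{(i,j,l,a)}(\tau)\,\xi_i .
\end{equation}
Let $\Pi_{la}(v)$ be the product, taken in the order of the blocks $(i,j)$, of the maps
\begin{equation}\label{eq:cell}
\Delta_{la}D_2(-q-j)\;U_{la}(v_{(i,j,l,a)})\;D_1(-i)X,
\end{equation}
where $\Delta_{la}$ is an invertible diagonal matrix.

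The singular factors in this product have corank one. The kernel of $D_1(-i)X$ is spanned by $\xi_i+\sum_j\zeta_{j,0}$, and its image consists of the vectors with zero $\xi_i$-coordinate. The kernel of $\Delta_{la}D_2(-q-j)$ is spanned by $\zeta_{j,0}$, and its image consists of the vectors with zero $\zeta_{j,0}$-coordinate.

A partial product of corank one that ends in a singular factor has the same image as that factor. Hence $\Pi_{la}(v)$ has corank one if and only if the kernel of each singular factor after the first, pulled back through the invertible factor in between, is not contained in the image of the preceding singular factor. Between two blocks this always holds, because $\xi_i+\sum_j\zeta_{j,0}$ has all its $\zeta_{j,0}$-coordinates equal to one. Within block $(i,j)$, by \eqref{eq:inverse}, it holds if and only if $p_\iota(v_\iota)\ne0$ for $\iota=(i,j,l,a)$.

\emph{All cells.} On $E^\kappa$, with one copy of $E$ for each cell $(l,a)$, define the following maps, all affine in $u\in\R^m$:
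\begin{itemize}
\item $G_0(u)$ acts as $D_1(u_1)X$ on every cell;
\item for $l\in[h]$, $G_l(u)$ acts as $U_{la}(u_a)$ on the cells $(l,a)$, $a\in[m]$, and as the identity on the others;
\item $G_{h+1}(u)$ acts as $\Delta_{la}D_2(u_1)$ on each cell $(l,a)$.
\end{itemize}
Applying $G_0,\dots,G_{h+1}$ in turn along the block \eqref{eq:block} yields \eqref{eq:cell} on every cell.

\emph{Time invariance.} We use the cyclic reformulation of a periodic system~\cite{Bittanti}. For $z=(z_0,\dots,z_{h+1})\in(E^\kappa)^{h+2}=\R^{n_c}$, put
\[
(P(u)z)_{l+1}=G_l(u)z_l,
\]
with indices modulo $h+2$. Along a test input, $G_0$ is singular only at the first sample of a block, $G_{h+1}$ only at the last, and the other $G_l$ never. This gives (ii).

Since $h+2$ divides $k$, the matrix $\Pi(v)$ is block diagonal. It acts on $z_0$ as the direct sum of the $\Pi_{la}(v)$. A component $z_l$ with $l\ne0$ never meets $G_0$ at a first sample or $G_{h+1}$ at a last one, so it is mapped invertibly. This gives (iii).

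Finally, $\det(\lambda I-P(0))=\det(\lambda^{h+2}I-G)$, where $G$ is the direct sum of the maps $\Delta_{la}(I-F_{la})X$. Choose the diagonal entries of all the $\Delta_{la}$ positive and pairwise distinct. If all $F_{la}$ were zero, $G$ would be triangular with these entries as eigenvalues. Multiplying the $p_\iota$ by a small nonzero constant does not affect (ii) or (iii), and it makes the eigenvalues of $G$ distinct and nonzero. This gives (i).
\end{proof}

\begin{proposition}[Test systems]\label{prop:test}
Let $T\ge n$. For any polynomials $p_\iota$ of degree less than $S$, there are $\Sigma^0,\Sigma^1\in\Sn$ such that, for every $v\in\R_{>0}^\J$:
\begin{enumerate}
\item if $p(v)\ne0$, then $\Ob_n(u^v)$ is invertible for both systems, and they have no common trajectory with input $u^v$;
\item if $p(v)=0$, then $\{u^v\}\times\R^{T+1}\subset\overline{\B(\Sigma^\gamma)}$ for $\gamma=0,1$.
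\end{enumerate}
\end{proposition}
\begin{proof}
Take $P$ from Lemma~\ref{lem:core}. Put $P_0=P(0)$, $K=\ker P(-e_1)$, and $Y=\operatorname{Im}P(-(q+d)e_1)$, and pick $b\notin Y$. Let $\mathcal V$ be a countable dense subset of $\{v\in\R^\J_{>0}:p(v)=0\}$. For each $v\in\mathcal V$, choose a subspace $K_v\subset P_0^{-\kappa}\ker\Pi(v)$ of dimension $\kappa+1$. By Lemma~\ref{lem:krylov}, some row $c$ resolves $P_0^{-\kappa}K$, $Y$, $Y+\R b$, and all the $K_v$.

Let $n_d=n-n_c-k\ge1$. The system $\Sigma^\gamma$ is
\begin{align*}
z(t+1)&=P(u(t))z(t)+\gamma\,u_1(t)\,b,\\
r(t+1)&=\operatorname{diag}(\theta_1,\dots,\theta_k)\,r(t),\\
y(t+n_d)&=\eta(t):=cz(t)+u_1(t)\rho(t),\quad\rho=\mathbf 1^\top r .
\end{align*}
The last equation is realized by a delay line with $n_d$ states, whose initial values are $y(0),\dots,y(n_d-1)$. This system has the form \eqref{eq:sys} and order $n$. The $\theta_i$ are distinct positive numbers, chosen below. By the Vandermonde determinant, $r(0)$ corresponds bijectively to the values of $\rho$ on the active interval. Thus $\rho$ hides $z$ during that interval, and is switched off outside it.

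\emph{Proof of (i).} Both systems have the same $\Ob_n$. Take $\gamma=0$ and suppose $y(0)=\dots=y(n-1)=0$. Then the delay line starts at zero, and $\eta(t)=0$ for $t<n_c+k$. The $n_c-\kappa$ values after the active interval give $z(\kappa+k)=0$, since this vector lies in $Y$ and $c$ resolves $Y$. Hence $z(\kappa)\in\ker\Pi(v)=K$. The $\kappa$ values before the active interval now give $z(0)=0$, since $c$ resolves $P_0^{-\kappa}K$. Then $\rho$ vanishes on the active interval, so $r(0)=0$. Thus $\Ob_n(u^v)$ is invertible.

Suppose both systems produced the same output under $u^v$. The difference of their states $z(\kappa+k)$ lies in $Y-(q+d)b$, so it is a nonzero element of $Y+\R b$. It is annihilated by $cP_0^t$ for $0\le t\le n_c-\kappa$, because the outputs agree up to $y(n)=\eta(n_c+k)$. This is impossible, since $c$ resolves $Y+\R b$.

\emph{Proof of (ii).} It suffices to treat $v\in\mathcal V$. We verify the hypotheses of Lemma~\ref{lem:blow}, in which $\Psi$ is the output map of $\Sigma^0$. Choose $z(0)\in K_v$ with $cz(t)=0$ for $t<\kappa$ and $cz(\kappa)=1$. Then $z(t)=0$ for $t\ge\kappa+k$. Start the delay line at zero, and choose $r(0)$ so that
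\begin{equation}\label{eq:mask}
\rho(s)=-cz(s)/u^v_1(s),\qquad\kappa\le s<\kappa+k .
\end{equation}
The output is identically zero.

For $t\ge0$ outside the active interval, Cramer's rule gives
\[
\rho(t)=\sum_{s=\kappa}^{\kappa+k-1}\omega_{ts}(\theta)\rho(s).
\]
Each $\omega_{ts}$ is a quotient of generalized Vandermonde determinants. It is a nonzero rational function, homogeneous of degree $t-s$. These degrees are distinct, the values \eqref{eq:mask} do not depend on $\theta$, and $\rho(\kappa)\ne0$. Hence $\rho(t)$ is a nonzero rational function of $\theta$. Fix $\theta$ so that $\rho(t)\ne0$ for all such $t$ and all $v\in\mathcal V$. This excludes countably many null sets.

Varying the initial state of the delay line changes $y(0),\dots,y(n_d-1)$ arbitrarily, and nothing else. Varying $r(0)$ changes $\eta$ arbitrarily on the active interval, and nothing else. For each remaining time $t\le T-n_d$, we have $\partial\eta(t)/\partial u_1(t)=\rho(t)\ne0$, and $u_1(t)$ does not affect earlier values of $\eta$. These variations form a nonsingular triangular matrix on the remaining outputs. The differential of $\Psi$ is therefore surjective.
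\end{proof}

\subsection{Continuous liftings}

We are ready for the first main result.

\begin{theorem}[Lower bound for every plant]\label{thm:cont}
Let $T\ge n$ and let $\Phi$ be a continuous valid lifting. Then $L(\Phi,\Sigma)\ge\Lambda(n,m)$ for every $\Sigma\in\Sn$.
\end{theorem}
\begin{proof}
For each system $\Sigma'$, fix a smallest data set that represents it, and let $H(\Sigma')$ be the span of its lifted windows. This space is finite-dimensional, hence closed. Since trajectories with regular input are dense in $\B(\Sigma')$, continuity gives
\begin{equation}\label{eq:closed}
\Phi\big(\overline{\B(\Sigma')}\big)\subset H(\Sigma').
\end{equation}
For each $v\in[S]^\J$, choose a trajectory $w_v$ of $\Sigma$ with input $u^v$. Fix $v$ and apply Proposition~\ref{prop:test} with
\[
p_\iota(\tau)=\prod_{s\in[S],\,s\ne v_\iota}(\tau-s).
\]
Then $p(v)\ne0$, and $p(v')=0$ at every other point $v'$ of the grid. By part (i), one of the two test systems, say $\Sigma_v$, does not have $w_v$ as a trajectory, and $u^v$ is regular for it. Hence $\Phi(w_v)\notin H(\Sigma_v)$. By part (ii) and \eqref{eq:closed}, $\Phi(w_{v'})\in H(\Sigma_v)$ for all $v'\ne v$.

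Thus none of the $\Lambda$ vectors $\Phi(w_v)$ is a combination of the others. All of them lie in $H(\Sigma)$ by \eqref{eq:closed}, so $L(\Phi,\Sigma)\ge\dim H(\Sigma)\ge\Lambda$.
\end{proof}

\begin{corollary}[Sharp exponent]\label{cor:sharp}
For fixed $m$ and $n\to\infty$, $\Lambda(n,m)\ge n^{(1-o(1))mn}$. If $n\le T=O(n)$, then, uniformly over $\Sigma\in\Sn$,
\[
\min\{L(\Phi,\Sigma):\Phi\text{ continuous and valid}\}=n^{(1+o(1))mn}.
\]
\end{corollary}
\begin{proof}
In \eqref{eq:Lambda}, take $h=\lceil\log n\rceil$, $d=2mh^2$, $q=dS$, and
\[
S=\Big\lfloor\frac{n-1}{4m^2h^3(h+1)(h+2)}\Big\rfloor=n^{1-o(1)}.
\]
Then $k+n_c=4m^2h^3(h+1)(h+2)S<n$, and $\kappa qd=4m^3h^5S=(1-o(1))mn$. This proves the first claim. Since $\binom{m+j}{m}\le(n+1)^m$ for $j\le n$, formula \eqref{eq:upper} gives $L_\pol\le n^{(1+o(1))mn}$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:cont}.
\end{proof}

\subsection{Analytic liftings near an equilibrium}

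The test systems lose observability along some inputs. One might hope to escape the bound by considering only well-behaved plants and small signals. We show next that this fails for analytic liftings at the horizon $T=n$, which corresponds to predicting one output from the previous $n$. We begin with polynomials.

\begin{proposition}[Small dictionaries satisfy no relation]\label{prop:poly}
Let $T=n$, and let $V$ be a vector space of polynomials on $\W$ with $\dim V<\Lambda(n,m)$. There is $\Sigma\in\Sn$ such that no nonzero element of $V$ vanishes on $\B(\Sigma)$.
\end{proposition}
\begin{proof}
Suppose the contrary. Use coordinates $(\sigma,v,y)$ on $\W$, where $v$ lists the input entries that are free in a test input, and $\sigma$ lists the deviations of the other input entries from their test values. For a nonzero polynomial $f=\sum_\beta\sigma^\beta f_\beta(v,y)$, let $\ini(f)$ be the nonzero coefficient $f_\beta$ with lexicographically smallest $\beta$. Then $\ini(ff')=\ini(f)\ini(f')$.

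Let $V'$ be the span of all $\ini(f)$, $0\ne f\in V$. Filter $V$ by the subspaces $V_\beta$ of polynomials with no exponent smaller than $\beta$. The kernel of $f\mapsto f_\beta$ on $V_\beta$ is the next space of the filtration. The dimensions of the images therefore add up to $\dim V$, and $\dim V'\le\dim V$.

Let $R$ assign $S-1$ positive numbers to each $\iota\in\J$, and let $p_\iota$ be the monic polynomial with these roots. We claim that some nonzero element of $V'$ vanishes on
\[
Z_R=\{v\in\R_{>0}^\J:p(v)=0\}\times\R^{n+1}.
\]
Take $\Sigma^0$ from Proposition~\ref{prop:test}. The polynomials vanishing on $\B(\Sigma^0)$ form a prime ideal, namely the kernel of $f\mapsto f\circ\psi_{\Sigma^0}$. It contains
\[
Q(u,y)=\det[\,\Ob_{n+1}(u)\ \ y-g(u)\,].
\]
The coefficient of $y(n)$ in $Q$ is $\det\Ob_n(u)$, so $Q$ does not vanish identically on $\{\sigma=0\}$, by part (i). The ideal contains no nonzero polynomial free of $y(n)$, since $y(0),\dots,y(n-1)$ are arbitrary for regular inputs. It thus has height one, and is generated by a single polynomial $Q^*$.

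As $Q^*$ divides $Q$, its restriction to $\{\sigma=0\}$ is nonzero and equals $\ini(Q^*)$. As $Q^*$ vanishes on $\overline{\B(\Sigma^0)}$, part (ii) shows that $\ini(Q^*)$ vanishes on $Z_R$. By assumption, some nonzero $f\in V$ is a multiple of $Q^*$. Then $\ini(f)\in V'$ is a nonzero multiple of $\ini(Q^*)$, which proves the claim.

Call $(R,v,y)$ \emph{good} if some element of $V'$ vanishes on $Z_R$ but not at $(v,y)$. Good triples form a semialgebraic set. By the claim and Fubini's theorem, almost every triple is good. Now draw $y$, and $S$ positive numbers for each $\iota\in\J$, independently from densities. Selecting one of the $S$ numbers for each $\iota$ gives a point $v$, and the unselected numbers give an assignment $R$. Almost surely, all $\Lambda$ resulting triples are good. For each grid point $v$ we obtain an element of $V'$ that is nonzero at $(v,y)$ and zero at $(v',y)$ for every other grid point $v'$. Hence $\dim V'\ge\Lambda$, a contradiction.
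\end{proof}

A lifting is \emph{analytic} if $\langle\lambda,\Phi\rangle$ is real analytic for every $\lambda$. This covers polynomial and trigonometric dictionaries, Gaussian kernels, and fixed networks with analytic activations.

\begin{theorem}[Local lower bound for almost every plant]\label{thm:analytic}
Let $T=n$, and let $\Phi$ be analytic on a connected open neighborhood $\Omega$ of the origin. For all $\Sigma$ outside a proper algebraic subset of $\Sn$, which depends on $\Phi$:
\begin{enumerate}
\item every data set that represents $\Sigma$ locally has at least $\Lambda(n,m)-1$ windows;
\item no such set exists if $\Phi$ has fewer than $\Lambda(n,m)$ components.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V$ be the space of functions $\langle\lambda,\Phi\rangle$, and put $D=\min\{\dim V,\Lambda-1\}$. In a $D$-dimensional subspace of $V$, choose a basis $f_1,\dots,f_D$ adapted to the filtration by order of vanishing at the origin. The lowest-degree homogeneous terms $\phi_1,\dots,\phi_D$ of these functions are then linearly independent. By Proposition~\ref{prop:poly}, there is $\Sigma^*$ for which the $\phi_i\circ\psi_{\Sigma^*}$ are linearly independent.

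Since $\psi_\Sigma(0,0)=0$, each Taylor coefficient of $\varepsilon^{-\deg\phi_i}f_i(\varepsilon\psi_{\Sigma^*})$ at the origin tends to that of $\phi_i\circ\psi_{\Sigma^*}$ as $\varepsilon\to0$. Linear independence is witnessed by a $D\times D$ minor of Taylor coefficients. Hence the germs $f_i(\varepsilon\psi_{\Sigma^*})$ are independent for some $\varepsilon>0$.

Let $\Sigma_\varepsilon$ be $\Sigma^*$ with each $N_a$ divided by $\varepsilon$. Then
\[
\varepsilon\psi_{\Sigma^*}(u,x)=\psi_{\Sigma_\varepsilon}(\varepsilon u,\varepsilon x),
\]
so some $D\times D$ minor of the Taylor coefficients of the $f_i\circ\psi_\Sigma$ is nonzero at $\Sigma=\Sigma_\varepsilon$. This minor is a polynomial in $\Sigma$. Outside its zero set, the germs $f_i\circ\psi_\Sigma$ are independent.

Take such a $\Sigma$ and suppose $\D$ represents it locally. If $\lambda\perp\Phi(\D)$, then $\langle\lambda,\Phi\rangle\circ\psi_\Sigma$ vanishes near the origin, first for regular inputs and then, by continuity, for all. The germs $f\circ\psi_\Sigma$, $f\in V$, therefore span a space of dimension at most $|\D|$, and $|\D|\ge D$.

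Suppose that $\dim V<\Lambda$. Then $D=\dim V$, and $f\mapsto f\circ\psi_\Sigma$ is injective on $V$. Hence $\langle\lambda,\Phi\rangle=0$ on $\Omega$ for all $\lambda\perp\Phi(\D)$, that is, $\Phi(\Omega)\subset\spn\Phi(\D)$. By \eqref{eq:rep}, every small window with regular input is then a trajectory. This is false, since the outputs for a given input form an affine space of dimension at most $n$ in $\R^{n+1}$. Thus $\dim V\ge\Lambda$ and $D=\Lambda-1$, which proves both statements.
\end{proof}

Every nonempty open subset of $\Sn$ contains plants to which Theorem~\ref{thm:analytic} applies. In particular, it does not help to know that the plant is arbitrarily close to a given stable, controllable, and observable linear system.

\section{Examples}

Here we illustrate the role of the hypotheses and the size of the gap.

\begin{example}[Irregular inputs must be excluded]\label{ex:irregular}
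Let $n=T=2$ and $m=1$. For $a\in\R$, let $\Sigma_a$ be the system $x_1(t+1)=(u(t)-a)x_2(t)$, $x_2(t+1)=0$, $y=x_1$. The window $w_b$ with $u=(b,0)$ and $y=(0,1,0)$ is a trajectory of $\Sigma_a$ if and only if $b\ne a$. Suppose each $\Sigma_a$ had a finite data set for which \eqref{eq:rep} held at all windows. Its span would contain every $\Phi(w_b)$ except $\Phi(w_a)$. The vectors $\Phi(w_b)$, $b\in\R$, would then be linearly independent, and these spans would be infinite-dimensional. No lifting can do this. \hfill$\rhd$
\end{example}

\begin{example}[Arbitrary liftings and uniformly observable plants]\label{ex:exp}
An exponential bound holds for any $T\ge n$ without continuity. Consider
\[
x_i(t+1)=x_{i+1}(t)+a_i(u(t))x_i(t),\quad i\in[n],
\]
with $x_{n+1}=0$, $y=x_1$, and $a_i$ affine. Here $\Ob_n(u)$ is unit lower triangular, so every input is regular. Given a window, define $\tilde x_1=y$ and
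\[
\tilde x_{i+1}(t)=\tilde x_i(t+1)-a_i(u(t))\tilde x_i(t).
\]
The first $n$ outputs are arbitrary, and $\tilde x_{n+1}(t)$ equals $y(t+n)$ plus terms in earlier outputs. Hence the window is a trajectory if and only if $\tilde x_{n+1}(t)=0$ for $0\le t\le T-n$.

Let $a_i=0$ for odd $i$, fix $\varepsilon\in(0,1)$, and let $y$ be a pulse of height $\varepsilon$ at $t_0=\lceil n/2\rceil$. Follow the last time at which $\tilde x_i$ can be nonzero. An odd step moves this time back by one. An even step keeps it, and multiplies the value there by $-a_i(u)$. Thus $\tilde x_{n+1}(t)=0$ for $t>0$, and
\[
\tilde x_{n+1}(0)=\pm\varepsilon\prod_{j=1}^{\lfloor n/2\rfloor}a_{2j}(u(t_0-j)).
\]
Let $v$ be a word of length $\lfloor n/2\rfloor$ in the vertices $0,\varepsilon e_1,\dots,\varepsilon e_m$ of a simplex. Let $w_v$ have the output above, $u(t_0-j)=v_j$, and zero input otherwise. Define $\Sigma_v$ by letting $a_{2j}$ be $\varepsilon^2$ times the barycentric coordinate of $v_j$. Then $w_{v'}\in\B(\Sigma_v)$ if and only if $v'\ne v$.

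If a lifting allows all $\Sigma_v$ to be represented, the vectors $\Phi(w_v)$ are therefore independent, and each $\Sigma_v$ needs at least $(m+1)^{\lfloor n/2\rfloor}-1$ windows. The argument uses only signals of size at most $\varepsilon$, and plants whose entries are within $\varepsilon$ of a linear shift register. \hfill$\rhd$
\end{example}

\begin{example}[A plant of moderate size]
Let $m=3$ and $n=T=30$. With measured state, the representation in~\cite{Yuan} uses $2820$ columns. With one measured output, $3721$ random windows identify the behavior, by Proposition~\ref{prop:id}. Yet every valid lifting needs at least $4^{15}-1>10^9$ windows on the plants of Example~\ref{ex:exp}. \hfill$\rhd$
\end{example}

\section{Conclusions}

We have shown that single-output bilinear systems admit a fundamental lemma that is exact at regular inputs. For fixed $m$ and $n\le T=O(n)$, its optimal cost among continuous liftings is $n^{(1+o(1))mn}$ data windows, whereas $O(mn^2)$ windows identify the behavior. For analytic liftings and $T=n$, the cost persists locally on almost every plant. The obstruction lies in fixing the features in advance and combining the data linearly. The bounds do not cover approximate representations, liftings learned from the plant's own data, or representations with latent state variables. Proposition~\ref{prop:id} also makes no claim about computation time. Open questions include the extension of Theorem~\ref{thm:analytic} to longer horizons, the tradeoff between accuracy and data, and the decay of the exponent as the number of outputs grows from one to $n$.

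\end{document}
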